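\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}

\title{Worst-case variance in moment-driven predictive control\\ of mean-field collective dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The open-loop Riccati control of Albi, Herty, Kalise and Segala is considered for interacting agents with a symmetric kernel taking values in $[-a,b]$. The control is computed from a linear model with coefficient $\bar p\in[-a,b]$. The best possible upper and lower bounds on the variance are obtained in closed form, at all times, if $\bar p\ge(b-a)/2$, and for smaller $\bar p$ if the control penalization is small enough. For arbitrary parameters, a system of three ordinary differential equations gives an upper bound which is optimal for matrix-valued kernels in dimension $d\ge2$. For scalar kernels it is within a factor three of the worst standard deviation. The closed formula fails when $d\ge2$ and $b$ is large. For stationary gains exceeding $a$, the bounds prove convergence of the predictive scheme with sufficiently frequent periodic updates. If $\bar p\ge(b-a)/2$, they give the exact range of admissible periods.
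\end{abstract}

\tableofcontents

\section{Introduction}
Flocking, aggregation and the formation of opinions are commonly modelled by large systems of agents that attract, repel or align with each other \cite{CS,HK,MT}. When the pattern that emerges is not the desired one, an external action is needed. A standard model for $N$ controlled agents with states $v_i(t)\in\R^d$ is
\begin{equation}\label{model}
\dot v_i=\frac1N\sum_{j=1}^NP(v_i,v_j)(v_j-v_i)+u_i,\qquad v_i(0)=v_i^0,\qquad i=1,\dots,N.
\end{equation}
Mean-field theory provides control problems that do not depend on $N$ \cite{CCR,FS}, but their optimal feedbacks are rarely computable. Practical substitutes include Riccati feedbacks for a linearized model \cite{HPS,HKa} and model predictive control \cite{GP,HZ}. Guarantees are available for Riccati feedbacks under uncertainty \cite{AHS} and, locally, for moment feedbacks acting on noisy swarms \cite{KMP}. These feedbacks observe the system continuously.

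Albi, Herty, Kalise and Segala \cite{AHKS} proposed a method that observes it only occasionally. The kernel is replaced by a constant $\bar p$, and the optimal control of the resulting linear model is applied in open loop to \eqref{model}. A priori bounds on the variance decide when the state is measured again. They call this moment-driven predictive control (MdPC). Let $\rho(t)$ be the standard deviation of the agents divided by its initial value. For a symmetric kernel with values in $[-a,b]$, their main estimate \cite[Proposition 3.2]{AHKS} is
\begin{equation}\label{old}
e^{-bt}\big(1-B_b(t)\big)\le\rho(t)\le e^{at}\big(1+B(t)\big).
\end{equation}
Here $B$ and $B_b$ are weighted integrals of the control amplitude, with $0\le B<1$; see Section~\ref{sec:control} and Remark~\ref{rem:old}. The later survey \cite{ABHHKS} uses the same estimate, and we know of no sharper one. The upper bound treats the control as if it always pushed the agents apart. It grows with the control effort, and for $a\ge0$ it never certifies any decay.

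We determine what the worst case really is. Our main result, Theorem~\ref{thm:main}, replaces the upper bound by
\begin{equation}\label{new}
\rho(t)\le M(t)=e^{at}\max\big\{1-B(t),\ B(t)-B(t\wedge t_b)\big\},
\end{equation}
where $t_b$ is the time at which $B_b$ reaches $1$. It shows that \eqref{new} and the positive part of the lower bound in \eqref{old} are optimal at every time. The theorem holds for every control penalization $\nu$ if $(b-a)/2\le\bar p\le b$, which covers the opinion and alignment experiments of \cite{AHKS}. If $-a\le\bar p<(b-a)/2$, it holds under an explicit condition, which is met for all small $\nu$. As $\nu\to0$, the bound \eqref{new} is of order $\sqrt\nu$, while the one in \eqref{old} tends to $2e^{at}$.

Some restriction is necessary. For $d\ge2$ and large $b$, a kernel can make the agents exchange places, and then \eqref{new} is false (Proposition~\ref{prop:swap}). We therefore also prove a bound $U(t)$ for all parameters (Theorem~\ref{thm:U}). It is strictly smaller than the upper bound in \eqref{old}, and it is optimal for matrix-valued kernels if $d\ge2$. For scalar kernels it exceeds the worst case by a factor of at most three.

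Several ideas come from elsewhere. The bound $U$ uses outer ellipsoids that touch a reachable set along an extremal trajectory, in the tradition of \cite{Ch,KV,RGH}. Worst-case switching in consensus protocols is treated as an optimal control problem in \cite{RMB}. The exchange of places is the countercurrent heat exchanger of \cite{MP,FR}. Exact update periods for a known linear plant controlled through a model are found in \cite{MA}. Balls alone do not give \eqref{new} when $\bar p<(b-a)/2$. There we use the scalar nature of the kernel, through an estimate made separately on each pair of agents.

Section~\ref{sec:control} recalls the control law, and Section~\ref{sec:moments} contains the moment estimates. Section~\ref{sec:mdpc} applies them to the convergence of MdPC. In Section~\ref{sec:examples} we evaluate the bounds on three models taken from \cite{AHKS}.

\section{Control of an interacting multi-agent system}\label{sec:control}
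The target state is the origin. We fix a penalization $\nu>0$ and a horizon $T\in(0,\infty]$. If $T=\infty$, then $[0,T]$ stands for $[0,\infty)$.

\subsection{Linearization and the LQR approach}
Following \cite{AHKS}, we minimize $\int_0^T\frac1N\sum_i(|w_i|^2+\nu|u_i|^2)\,dt$ subject to
\[
\dot w_i=\bar p\,(m_w-w_i)+u_i,\qquad w_i(0)=v_i^0,\qquad m_w=\frac1N\sum_jw_j.
\]
Linearization at the target gives $\bar p=P(0,0)$, but our upper and lower bounds do not need this relation. The problem splits into one for the mean and one for the deviations from it. For every $N$, the minimizer is $u_i=-\kappa(w_i-m_w)-\kappa_0m_w$, where
\[
-\dot\kappa=\nu^{-1}-2\bar p\kappa-\kappa^2,\qquad-\dot\kappa_0=\nu^{-1}-\kappa_0^2,\qquad\kappa(T)=\kappa_0(T)=0.
\]
In the mean-field notation of \cite{AHKS}, $\kappa=k_d/\nu$. Let $m^0=m_w(0)$ and $\lambda=(\bar p^2+\nu^{-1})^{1/2}$. Then $m_w=\mu(t)m^0$ and $w_i-m_w=\beta(t)(v_i^0-m^0)$, with
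\begin{equation}\label{beta}
\mu(t)=\frac{\cosh((T-t)/\sqrt\nu)}{\cosh(T/\sqrt\nu)},\qquad\beta(t)=\exp\Big(-\bar pt-\int_0^t\kappa\Big).
\end{equation}

\subsection{The open-loop law for the non-linear system}
The signal applied to \eqref{model} is therefore
\begin{equation}\label{control}
u_i(t)=-q(t)(v_i^0-m^0)+\dot\mu(t)m^0,\qquad q=\kappa\beta=\frac{\sinh\lambda(T-t)}{\nu(\lambda\cosh\lambda T+\bar p\sinh\lambda T)}.
\end{equation}
The function $q$ is decreasing and positive on $[0,T)$. For $T=\infty$ we have $\kappa=\lambda-\bar p$, $q=\kappa e^{-\lambda t}$ and $\mu=e^{-t/\sqrt\nu}$.

If the true kernel is a constant $p$, the deviations from the mean are multiplied by the solution of $\dot\phi_p=-p\phi_p-q$, $\phi_p(0)=1$. This solution is
\begin{equation}\label{phi}
\phi_p(t)=e^{-pt}\big(1-B_p(t)\big),\qquad B_p(t)=\int_0^te^{ps}q(s)\,ds.
\end{equation}
Since $\phi_{\bar p}=\beta>0$ and $B_p$ increases with $p$,
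\begin{equation}\label{positive}
\phi_p>0\ \text{ on }[0,T]\quad\text{whenever }p\le\bar p.
\end{equation}

\section{Mean-field dynamics and moments estimates}\label{sec:moments}

\subsection{Open-loop Riccati control}
We treat the particle system and its mean-field limit together. Agents are labelled by a probability space $(\Omega,d\omega)$, and $v^0\in L^2(\Omega;\R^d)$ has law $g^0$, mean $m^0$ and variance $\sigma^2[g^0]>0$. A solution is an absolutely continuous curve in $L^2$ such that
\begin{equation}\label{MF}
\dot v(\omega)=\int_\Omega P\big(v(\omega),v(\omega_*)\big)\big(v(\omega_*)-v(\omega)\big)\,d\omega_*-q\,(v^0(\omega)-m^0)+\dot\mu\,m^0.
\end{equation}
The choice $\Omega=\{1,\dots,N\}$ gives \eqref{model}, \eqref{control}. The choice $\Omega=(\R^d,g^0)$ gives the characteristics of the mean-field model of \cite{AHKS}. We write $g(t)$ for the law of $v(t)$, $m_1[g]$ for its mean, and $\rho(t)=\sigma[g](t)/\sigma[g^0]$.

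Throughout, $a$ and $b$ are real numbers with $a+b>0$, and
\[
\bar p\in[-a,b],\qquad c=\frac{b-a}2,\qquad r=\frac{a+b}2,\qquad B=B_{-a}.
\]
Kernels are measurable. We consider the assumption of \cite{AHKS} and its matrix version:
\begin{align}
&P(v,v_*)=P(v_*,v)\in[-a,b],\tag{\textbf A}\label{A}\\
&P(v,v_*)=P(v_*,v)\text{ is a symmetric $d\times d$ matrix with spectrum in }[-a,b].\tag{\textbf A$'$}\label{Am}
\end{align}
Clearly \eqref{A} is a special case of \eqref{Am}. We call a bound \emph{optimal} if it is approached by finite systems whose kernels satisfy the assumption in question, are Lipschitz, and have $P(0,0)=\bar p$. Let $S(t)$ be the supremum of $\rho(t)$ over such systems under \eqref{A}, in the given dimension.

Let $H$ be the space of mean-zero functions in $L^2(\Omega;\R^d)$. We put $\Delta f=f(\omega)-f(\omega_*)$ and $\E=\frac12\iint d\omega\,d\omega_*$, so that $\langle f,h\rangle=\E[\Delta f\cdot\Delta h]$ on $H$.

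\begin{lem}\label{lem:moments}
Under \eqref{Am} we have $m_1[g]=\mu m^0$. The function $x=(v-m_1[g])/\sigma[g^0]$ satisfies $\rho=\|x\|$ and
\begin{equation}\label{lin}
\dot x=-L(t)x-q\,x^0,\qquad x(0)=x^0,\qquad\|x^0\|=1,
\end{equation}
where $\langle Lf,h\rangle=\E[\Delta h\cdot P\Delta f]$ and $P$ is evaluated along the solution. Moreover, for $f\in H$, $p\in\R$ and almost every time,
\begin{equation}\label{basic}
\|(L-p)f\|^2\le\E\big[|(P-p)\Delta f|^2\big],\qquad\|L-c\|\le r,\qquad-b\rho-q\le\dot\rho\le a\rho+q.
\end{equation}
\end{lem}
\begin{proof}
Set $Lf(\omega)=\int P\,\Delta f\,d\omega_*$. Exchanging $\omega$ and $\omega_*$ shows that $Lf$ has mean zero and gives the formula for $\langle Lf,h\rangle$. The equations for the mean and for $x$ follow. The first inequality is Cauchy--Schwarz applied to $\langle(L-p)f,h\rangle$, and the second is the case $p=c$. For the third, use $\rho\dot\rho=-\langle Lx,x\rangle-q\langle x^0,x\rangle$, and $\dot\rho=0$ almost everywhere on $\{\rho=0\}$.
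\end{proof}

Only \eqref{lin} is used for the upper bounds. We may therefore regard $P$ as any measurable function of $(t,\omega,\omega_*)$ with the stated symmetry and bounds.

Two solutions of \eqref{lin} play a special role. Let $t_b$ be the first zero of $\phi_b$, with $t_b=\infty$ if there is none. Put $p_+\equiv-a$, and let $p_-=b$ before $t_b$ and $p_-=-a$ afterwards. For $P=p_\pm(t)$ we get $x=\ell_\pm x^0$, where
\begin{equation}\label{ell}
\ell_+(t)=e^{at}\big(1-B(t)\big),\qquad
\ell_-(t)=\begin{cases}\phi_b(t),&t\le t_b,\\-e^{at}\big(B(t)-B(t_b)\big),&t>t_b.\end{cases}
\end{equation}
We have $\ell_+>0$ and $\ell_-\le\ell_+$, and the function in \eqref{new} is $M=\max\{\ell_+,-\ell_-\}$. The next lemma shows that time-dependent kernels can be used to prove optimality. The mean serves as a clock.

\begin{lem}\label{lem:clock}
Let $\Psi(t,\zeta)$ be Lipschitz and even in $\zeta$, with values as in \eqref{A} or as in \eqref{Am}. Let $x$ solve \eqref{lin} for $N$ agents with $P=\Psi(t,x_j-x_i)$. Then, for each $t$, $\|x(t)\|$ is a limit of values $\rho(t)$ for Lipschitz kernels $P(v,v_*)$ that satisfy the same assumption and $P(0,0)=\bar p$.
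\end{lem}
\begin{proof}
By \eqref{basic}, $\rho$ has a Lipschitz constant on bounded intervals that does not depend on the kernel. So we may assume $t<T$. Then $\dot\mu<0$ on $[0,t]$, and there is a Lipschitz map $\vartheta:\R\to[0,t]$ with $\vartheta(\mu(s))=s$ for $s\le t$. Fix a unit vector $\mathbf e\in\R^d$. Take $v_i^0=\Lambda\mathbf e+x_i^0$ and
\[
P(v,v_*)=(1-\chi)\,\Psi\Big(\vartheta\Big(\frac{\mathbf e\cdot(v+v_*)}{2\Lambda}\Big),v_*-v\Big)+\chi\bar p,\qquad\chi=(1-|v|-|v_*|)_+.
\]
By Lemma~\ref{lem:moments}, $v_i(s)=\Lambda\mu(s)\mathbf e+x_i^\Lambda(s)$ with $x^\Lambda$ bounded uniformly in $\Lambda$. For large $\Lambda$ we thus have $\chi=0$ along the solution, and $P(v_i,v_j)=\Psi(s,x_j^\Lambda-x_i^\Lambda)+O(1/\Lambda)$. Gronwall's lemma gives $x^\Lambda\to x$ on $[0,t]$.
\end{proof}

Approximating $p_\pm$ in $L^1$ by Lipschitz functions, we conclude that $S\ge M$.

\subsection{Bounds on the variance for arbitrary parameters}
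We enclose $x(t)$ in a moving ball with centre $\xi(t)x^0$ and radius $R(t)$. For $\alpha\in[0,\pi)$, consider
\begin{equation}\label{ode}
\dot\xi=-c\xi-q+\frac{r\xi R}\eta,\qquad
\dot R=-cR+\frac{r(\eta^2+\xi^2+R^2)}{2\eta},\qquad
\dot\varphi=\frac{r\xi\sin\varphi}\eta,
\end{equation}
with $(\xi,R,\varphi)(0)=(1,0,\alpha)$. Here $\eta=|y|$ and $y=\xi+Re^{\mathrm i\varphi}\in\mathbb C$. The system is solved on its maximal interval of existence in $\{\eta>0\}$. Note that $e^{ct}R$ is strictly increasing.

\begin{lem}\label{lem:ball}
Under \eqref{Am}, every solution of \eqref{lin} satisfies $\|x-\xi x^0\|\le R$ on this interval. For $d\ge2$ there is a solution with two agents and a matrix kernel $\Psi(t)$ of class $C^1$ for which $\|x\|=\eta$.
\end{lem}
\begin{proof}
The difference $z=x-\xi x^0$ solves $\dot z=-cz-(L-c)x-r\xi(R/\eta)x^0$. For $t>0$ we use
\[
2\|x\|\|z\|\le\frac R\eta\|x\|^2+\frac\eta R\|z\|^2,\qquad\|x\|^2=\|z\|^2+2\xi\langle z,x^0\rangle+\xi^2.
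\]
The terms in $\langle z,x^0\rangle$ cancel. With $k=-2c+r(R/\eta+\eta/R)$ we obtain
\[
\frac d{dt}\|z\|^2\le k\|z\|^2+\frac{r\xi^2R}\eta,\qquad\frac d{dt}R^2=kR^2+\frac{r\xi^2R}\eta.
\]
Hence $G=\|z\|^2-R^2$ satisfies $\dot G\le kG$. As $t\to0$ we have $G=O(t^2)$, $R=rt+o(t)$ and $\eta\to1$, so $k\le3/(2t)$ for small $t$. Integrating from $\varepsilon$ to $t$ gives $G(t)\le C\varepsilon^{2-3/2}$. Thus $G\le0$.

Next, \eqref{ode} and $\eta^2=\xi^2+R^2+2\xi R\cos\varphi$ give
\begin{equation}\label{y}
\dot y+cy+q=\frac{re^{\mathrm i\varphi}}\eta\Big(\xi R\cos\varphi+\frac{\eta^2+\xi^2+R^2}2\Big)=r\eta e^{\mathrm i\varphi}.
\end{equation}
The map $\Sigma\zeta=e^{\mathrm i\varphi}(y/\eta)\bar\zeta$ is an orthogonal reflection of $\mathbb C=\R^2$, and $\Sigma y=\eta e^{\mathrm i\varphi}$. Extend it by zero to $\R^d$. Then $\Psi=c-r\Sigma$ is symmetric with spectrum in $[-a,b]$, and $x_1=-x_2=y$ solves \eqref{lin}.
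\end{proof}

For $\alpha=0$ we have $\varphi\equiv0$. As long as $\xi\ge0$, \eqref{y} gives $\eta=\xi+R=\ell_+$, and $\xi$ solves the scalar Riccati equation
\begin{equation}\label{focal}
\dot\xi=a\xi-q-\frac{r\xi^2}{\ell_+},\qquad\xi(0)=1.
\end{equation}
Let $t_*>0$ be its first zero, with $t_*=\infty$ if there is none in $[0,T]$. Up to that time $0\le\xi,R\le\ell_+$, so the solution exists. Also $(e^{ct}(\xi-\phi_c))'=re^{ct}\xi R/\eta\ge0$. If $t_*$ is finite, it follows that $\phi_c(t_*)\le0$. By \eqref{phi} and \eqref{positive},
\begin{equation}\label{tstar}
t_*\ge t_b,\qquad\text{and}\qquad t_*=\infty\ \text{ if }\bar p\ge c.
\end{equation}

\begin{lem}\label{lem:shoot}
For every finite $t_1\in(t_*,T]$ there is $\alpha\in(0,\pi)$ such that the solution of \eqref{ode} exists on $[0,t_1]$ and $\xi(t_1)=0$.
\end{lem}
\begin{proof}
Let $\mathcal A$ be the set of $\alpha\in[0,\pi)$ for which $\xi$ has a first zero $t_\alpha<t_1$. It contains $0$. It is open in $[0,\pi)$, because $\dot\xi=-q<0$ at such a zero. We derive bounds on $[0,t_\alpha]$, with constants $C$ independent of $\alpha\in\mathcal A$.

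By \eqref{y}, $\eta\le C$ and $|\dot\eta|\le C$. Since $e^{ct}R$ increases and $R(t_\alpha)=\eta(t_\alpha)$, we get $R\le C$, and then $\xi\le R+\eta\le C$. There is a fixed $t_0>0$ such that $\eta\ge1/2$ on $[0,t_0\wedge t_\alpha]$. Suppose $t_\alpha>t_0$. The inequality
\[
(e^{ct}R)'\ge\tfrac r2e^{ct}\big(\eta+R^2/\eta\big)
\]
gives first $R\ge1/C$ on $[t_0,t_\alpha]$, and then $\int_{t_0}^{t_\alpha}dt/\eta\le C$. As $|(\log\eta)'|\le C/\eta$, we conclude that $\eta\ge1/C$ on $[0,t_\alpha]$ in all cases.

On this interval $\alpha\le\varphi<\pi$, because $\xi\ge0$ and $\pi$ is an equilibrium of the equation for $\varphi$. At some time $\xi=R$, and there
\[
1/C\le\eta=2R\cos(\varphi/2)\le C\cos(\alpha/2).
\]
Thus $\alpha_1=\sup\mathcal A<\pi$. By openness, $\alpha_1>0$ and $\alpha_1\notin\mathcal A$. Take $\alpha_k\to\alpha_1$ in $\mathcal A$ with $t_{\alpha_k}\to t'\le t_1$. These trajectories stay in one compact subset of $\{\eta>0\}$. Hence the solution for $\alpha_1$ exists on $[0,t']$ and has $\xi(t')=0$. Since $\alpha_1\notin\mathcal A$, we have $t'=t_1$.
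\end{proof}

Define $U(t)=\ell_+(t)$ for $t\le t_*$. For $t>t_*$ define $U(t)=R(t)$, using a solution of \eqref{ode} with $\xi(t)=0$. The next proof shows that this value does not depend on the solution chosen.

\begin{thm}\label{thm:U}
Under \eqref{Am}, for all $t\in(0,T]$,
\begin{equation}\label{Ubound}
\max\{\ell_-(t),0\}\le\rho(t)\le U(t)\le e^{at}\big(1+B(t)-2B(t\wedge t_*)\big).
\end{equation}
The lower bound is optimal under \eqref{A}. The bound $U$ is optimal under \eqref{Am} if $d\ge2$. For scalar kernels, in every dimension,
\[
M\le S\le U\le3M,\qquad\text{and}\qquad S(t)=U(t)=\ell_+(t)\ \text{ for }t\le t_*.
\]
\end{thm}
\begin{proof}
As in \cite{AHKS}, \eqref{basic} gives $\rho\ge\phi_b$, which is the lower bound. For $t\le t_b$ it is attained by the constant kernel $b$. For $t>t_b$ we have $\phi_b(t)<0<\phi_{\bar p}(t)$, so some constant kernel $p$ has $\phi_p(t)=0$. Lemma~\ref{lem:clock} then gives optimality.

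The solution of \eqref{ode} that defines $U(t)$ satisfies $|\xi(t)|+R(t)=\eta(t)=U(t)$. By Lemma~\ref{lem:ball}, $U(t)$ is therefore the maximum of $\|x(t)\|$ over all solutions of \eqref{lin} with matrix kernels, for any $d\ge2$, and it is an upper bound for $d=1$. Its optimality follows from Lemma~\ref{lem:clock}.

For $t\le t_*$ we have $\ell_+\le M\le S\le U=\ell_+$. For $t>t_*$, integrate $\dot\rho\le a\rho+q$ along the maximizing solution, starting from $\rho(t_*)\le\ell_+(t_*)$. Using \eqref{tstar}, we get
\[
U(t)\le\ell_+(t)+2e^{at}\big(B(t)-B(t_*)\big)\le\ell_+(t)-2\ell_-(t)\le3M(t).
\]
The first of these inequalities is the last one in \eqref{Ubound}.
\end{proof}

\subsection{Optimal bounds for scalar kernels}
We now show that under \eqref{A} the worst case is often $M$ itself, also beyond $t_*$. For $t\ge t_b$, the function $e^{-at}(\ell_++\ell_-)=1+B(t_b)-2B(t)$ is strictly decreasing. If it has a zero, we call this zero $\tau$. Then $\tau>t_b$, and $M=\ell_+$ before $\tau$ and $M=-\ell_-$ after it. Let $q_{\min}$ and $q_{\max}$ be the extreme values of $e^{ct}q(t)$ on $[0,\tau]$, and let $K=\int_0^\tau e^{ct}\ell_+\,dt$. Our condition is that $\tau<T$ exists and
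\begin{equation}\tag{\textbf C}\label{C}
e^{3r\tau}\Big(r\tau+12\,r\sqrt{K/q_{\min}}+6\,rK\sqrt{q_{\max}/q_{\min}}\Big)\le1.
\end{equation}
It involves only $a,b,\bar p,\nu$ and $T$. The constants are conservative.

\begin{lem}\label{lem:key}
Assume \eqref{C}. Let $P(t,\omega,\omega_*)\in[-a,b]$ be scalar and symmetric in the labels. Then the solution of \eqref{lin} satisfies $\|x(\tau)\|\le\ell_+(\tau)$.
\end{lem}
\begin{proof}
Multiply $x$, $q$, $\ell_\pm$ by $e^{ct}$, and subtract $c$ from $P$ and $p_\pm$. This reduces the problem to $a=b=r$. Time integrals are over $[0,\tau]$ unless stated otherwise. Put
\[
\Theta=e^{r\tau},\qquad n_\pm(t)=\exp\Big(-\int_t^\tau p_\pm\Big),\qquad\delta_\pm=|P-p_\pm|\le2r,\qquad I_\pm=\int|\ell_\pm|\,n_\pm\delta_\pm\,dt.
\]
The quantities $I_\pm$ are functions of the pair $(\omega,\omega_*)$. Since $(\ell_+-\ell_-)'=r(\ell_++|\ell_-|)$, on $[0,\tau]$ we have
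\begin{equation}\label{elem}
|\ell_-|\le\ell_+,\quad0\le\ell_+-\ell_-\le2rK,\quad\Theta^{-1}\le n_-\le n_+\le\Theta,\quad n_+-n_-\le2r\tau\Theta.
\end{equation}

\emph{Step 1: an identity.} Fix a unit vector $h\in H$ and let $h_\pm=(x^0\pm h)/2$. These two vectors are orthogonal, and $\|h_+\|^2+\|h_-\|^2=1$. The function $z=x-\ell_+h_+-\ell_-h_-$ satisfies
\[
\langle x(\tau),h\rangle=\ell_+(\tau)+\langle z(\tau),h\rangle,
\]
because $\ell_-(\tau)=-\ell_+(\tau)$. It suffices to prove $\langle z(\tau),h\rangle\le0$. We have $z(0)=0$ and
\begin{equation}\label{z}
\dot z=-Lz-\ell_+(L-p_+)h_+-\ell_-(L-p_-)h_-.
\end{equation}
Differentiate $\langle z,n_+h_+-n_-h_-\rangle$, whose value at $\tau$ is $\langle z(\tau),h\rangle$. Using $\ell_\pm(P-p_\pm)=\pm|\ell_\pm|\delta_\pm$ and $\langle h_+,h_-\rangle=0$, we find
\begin{equation}\label{identity}
\langle z(\tau),h\rangle=-Q_+-Q_-+\E[\Gamma\,\Delta h_+\cdot\Delta h_-]+\mathcal R.
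\end{equation}
Here $Q_\pm=\E[I_\pm|\Delta h_\pm|^2]$ and, with $\gamma=\ell_+n_--\ell_-n_+$,
\[
\Gamma=\int\gamma\,(P-p_+)\,dt,\qquad\mathcal R=-\int\big\langle z,\,n_+(L-p_+)h_+-n_-(L-p_-)h_-\big\rangle\,dt.
\]
We show that the last two terms in \eqref{identity} are absorbed by the first two.

\emph{Step 2: an estimate on each pair.} We have $(\ell_\pm n_\pm)'=-qn_\pm\le-q_{\min}/\Theta$. So the set of times where $|\ell_\pm|n_\pm\le\varepsilon$ has length at most $2\varepsilon\Theta/q_{\min}$. It follows that $\int\delta_\pm\le4r\Theta\varepsilon/q_{\min}+I_\pm/\varepsilon$. Optimizing in $\varepsilon$ gives
\begin{equation}\label{bath}
\int\delta_\pm\,dt\le4\sqrt{r\Theta I_\pm/q_{\min}}.
\end{equation}

\emph{Step 3: the remainder.} By \eqref{basic}, $\|(L-p_\pm)h_\pm\|^2\le2r\,\E[\delta_\pm|\Delta h_\pm|^2]$. Cauchy--Schwarz in time then yields
\[
\int|\ell_\pm|\,\|(L-p_\pm)h_\pm\|\,dt\le\Big(2r\int\frac{|\ell_\pm|}{n_\pm}\,dt\Big)^{1/2}Q_\pm^{1/2}\le\sqrt{2r\Theta K}\,Q_\pm^{1/2}.
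\]
Since $\|L\|\le r$, equation \eqref{z} and Gronwall's lemma give
\[
V:=\int\|\dot z\|\,dt\le\Theta\sqrt{2r\Theta K}\,\big(Q_+^{1/2}+Q_-^{1/2}\big).
\]
The function $z^*=\int|\Delta\dot z|\,dt$ bounds $|\Delta z|$ at all times, and $\E[(z^*)^2]\le V^2$ by Minkowski's inequality. Together with \eqref{bath}, this gives
\begin{equation}\label{rem}
|\mathcal R|\le\Theta\sum_\pm\E\Big[z^*|\Delta h_\pm|\int\delta_\pm\,dt\Big]\le8\sqrt2\,\Theta^3r\sqrt{K/q_{\min}}\,(Q_++Q_-).
\end{equation}

\emph{Step 4: the cross term.} The product $(\ell_+-\ell_-)(n_+-n_-)$ vanishes at $0$ and at $\tau$, and its derivative is $(p_+-p_-)\gamma$. Hence we also have $\Gamma=\int\gamma(P-p_-)\,dt$, and $|\Gamma|\le\int|\gamma|\delta_\pm\,dt$ for \emph{both} signs. Writing $\gamma=(\ell_+-\ell_-)n_--\ell_-(n_+-n_-)$ and using \eqref{elem}, we get
\[
|\gamma|\le2rK\Theta+2r\tau\Theta^2|\ell_\pm|n_\pm.
\]
With $I=\min\{I_+,I_-\}$, inequality \eqref{bath} now gives
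\[
|\Gamma|\le8rK\Theta\sqrt{r\Theta I/q_{\min}}+2r\tau\Theta^2I.
\]

The larger of $I_+$ and $I_-$ cannot be small. On $[0,t_b]$ we have $\delta_++\delta_-=2r$ and $\ell_+n_+\ge\ell_-n_-\ge0$. The function $\ell_-n_-$ starts from a value of at least $\Theta^{-1}$, decreases at a rate of at most $\Theta q_{\max}$, and vanishes at $t_b$. Therefore
\[
\max\{I_+,I_-\}\ge r\int_0^{t_b}\ell_-n_-\,dt\ge\frac r{2\Theta^3q_{\max}}.
\]
So $\sqrt I\le(2\Theta^3q_{\max}/r)^{1/2}\sqrt{I_+I_-}$, and trivially $I\le\sqrt{I_+I_-}$. Since $\E[\sqrt{I_+I_-}\,|\Delta h_+||\Delta h_-|]\le(Q_++Q_-)/2$, we obtain
\begin{equation}\label{cross}
\big|\E[\Gamma\,\Delta h_+\cdot\Delta h_-]\big|\le\Theta^3\Big(4\sqrt2\,rK\sqrt{q_{\max}/q_{\min}}+r\tau\Big)(Q_++Q_-).
\end{equation}
By \eqref{C}, the right-hand sides of \eqref{rem} and \eqref{cross} add up to at most $Q_++Q_-$. Hence \eqref{identity} is nonpositive.
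\end{proof}

\begin{thm}\label{thm:main}
Let \eqref{A} hold, and assume either $\bar p\ge(b-a)/2$ or \eqref{C}. Then, for all $t\in[0,T]$,
\begin{equation}\label{main}
\sigma^2[g^0]\,e^{-2bt}\big(1-B_b(t)\big)_+^2\le\sigma^2[g](t)\le\sigma^2[g^0]\,M(t)^2.
\end{equation}
Both bounds are optimal at every time and in every dimension. If $\bar p\ge(b-a)/2$, then $M=e^{at}(1-B)$. If $\bar p<(b-a)/2$, there is $\nu_0=\nu_0(a,b,\bar p,T)>0$ such that \eqref{C} holds for all $\nu\le\nu_0$. In either case, for fixed $t>0$,
\begin{equation}\label{asym}
\lim_{\nu\to0}\frac{M(t)}{\sqrt\nu}=e^{at}\max\{\bar p+a,\ b-\bar p\}.
\end{equation}
\end{thm}
\begin{proof}
The lower bound, its optimality and $S\ge M$ are in Theorem~\ref{thm:U}. So is the upper bound for $\bar p\ge c$, because then $t_*=\infty$.

Assume \eqref{C}. Lemma~\ref{lem:key} gives $\rho(\tau)\le-\ell_-(\tau)$. After $\tau$, the function $-\ell_-$ satisfies $\dot\rho\le a\rho+q$ with equality, so $\rho\le-\ell_-=M$ there. For $t<\tau$, replace the kernel by $-a$ on $(t,\tau]$. The modified solution of \eqref{lin} takes the value
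\[
e^{a(\tau-t)}x(t)-e^{a\tau}\big(B(\tau)-B(t)\big)x^0
\]
at time $\tau$. By Lemma~\ref{lem:key}, this vector has norm at most $e^{a\tau}(1-B(\tau))$. The triangle inequality gives $\|x(t)\|\le e^{at}(1-B(t))=M(t)$.

Now let $\nu\to0$, so that $\lambda\sqrt\nu\to1$. By \eqref{control}, $q$ differs from $(\lambda-\bar p)e^{-\lambda t}$ by $O(\lambda e^{-\lambda T})$ uniformly on $[0,T]$, and the two coincide if $T=\infty$. Inserting this in \eqref{phi} gives, for fixed $p$ and uniformly on bounded time intervals,
\begin{equation}\label{expand}
(\lambda-p)\phi_p(t)=(\bar p-p)e^{-pt}+q(t)+o(1).
\end{equation}
For fixed $t>0$ we have $q(t)\to0$, so $\lambda(1-B(t))\to\bar p+a$. If $\bar p<b$, then \eqref{expand} with $p=b$ shows that $t_b\to0$ and $q(t_b)\to b-\bar p$. With $p=-a$ it then gives $\lambda(1-B(t_b))\to2r$. These limits prove \eqref{asym}. If $\bar p=b$, only the first one is needed.

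Finally let $\bar p<c$, that is, $\bar p+a<r$. The time $\tau$ is determined by $1-B(\tau)=\frac12(1-B(t_b))$. By the limits above it exists for small $\nu$, it tends to $0$, and $\lambda(1-B(\tau))\to r$. Then \eqref{expand} gives $q(\tau)\to c-\bar p>0$. As $q$ is decreasing, $q_{\min}\to c-\bar p$ and $q_{\max}=O(\lambda)$. Integrating \eqref{expand} with $p=-a$ gives $K=O(1/\lambda)$. The left-hand side of \eqref{C} thus tends to zero.
\end{proof}

The upper bound in \eqref{main} does not hold for all parameters. Indeed $M\le e^{at}\max\{1-B,B\}$ for every $b$, while $S$ behaves as follows.

\begin{prop}\label{prop:swap}
Let $d\ge2$, and fix $a,\bar p,\nu,T$ and $t\in(0,T]$. Then $S(t)\to e^{at}(1+B(t))$ as $b\to\infty$.
\end{prop}
\begin{proof}
By Theorem~\ref{thm:U} only a lower bound is needed. Fix $\varepsilon>0$. We start from the exchange procedure of \cite{MP,FR}. Place $n$ agents at a unit vector $\mathbf e$ and $n$ agents at $-\mathbf e$. For $(i,j)\in\{1,\dots,n\}^2$ in lexicographic order, move the $i$th agent of the first group and the $j$th of the second to their midpoint $\theta_{ij}\mathbf e$. Then
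\[
\theta_{ij}=\tfrac12(\theta_{i,j-1}+\theta_{i-1,j}),\qquad\theta_{i0}=1,\qquad\theta_{0j}=-1.
\]
So $(1+\theta_{ij})/2$ is the probability that a fair coin shows $j$ heads before $i$ tails. The final states are $\theta_{in}\mathbf e$ and $\theta_{nj}\mathbf e=-\theta_{jn}\mathbf e$. By the law of large numbers, $\theta_{in}\to-1$ uniformly for $i\le\kappa_1n$, for each $\kappa_1<1$. For large $n$ the final configuration is therefore within $\varepsilon$ of $-x^0$ in $H$.

Each move is a limit of consensus flows with a single nonzero weight. Hence there are smooth weights $m_{ij}(s)=m_{ji}(s)\ge0$, compactly supported in $(0,1)$, such that the solution of
\[
z_i'=\frac1N\sum_jm_{ij}(z_j-z_i),\qquad z(0)=x^0,\qquad N=2n,
\]
satisfies $\|z(1)+x^0\|<\varepsilon$. This inequality survives small changes of $x^0$.

The propagator is an invertible matrix acting on the labels. Given two different ordered pairs of distinct agents, the data for which $z_j(s)-z_i(s)=z_l(s)-z_k(s)$ form a subspace of codimension $d\ge2$, depending smoothly on $s$. The union of these subspaces is a null set, invariant under translations and dilations. We may thus choose a centred, normalized $x^0$ for which the differences $z_j-z_i$, $i\ne j$, are distinct for all $s\in[0,1]$. For small $\delta>0$, the function
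\[
\Phi(s,\zeta)=\sum_{i\ne j}m_{ij}(s)\big(1-|\zeta-z_j(s)+z_i(s)|/\delta\big)_+
\]
is then Lipschitz, even in $\zeta$, and equal to $m_{ij}(s)$ at $\zeta=z_j(s)-z_i(s)$.

Put $\Lambda=(a+b)/\max\Phi$ and $\Psi(t,\zeta)=-a+\Lambda\Phi(\Lambda t,\zeta)\in[-a,b]$. In the time variable $s=\Lambda t\in[0,1]$, equation \eqref{lin} with this kernel is an $O(1/\Lambda)$ perturbation of the equation for $z$. So $x(1/\Lambda)\to z(1)$ as $b\to\infty$. Afterwards $\Psi=-a$, and therefore $x(t)\to e^{at}(z(1)-B(t)x^0)$. This vector has norm at least $e^{at}(1+B(t)-\varepsilon)$. Lemma~\ref{lem:clock} completes the proof.
\end{proof}

Thus the upper bound in \eqref{old} is the best one that does not involve $b$, when $d\ge2$. For every finite $b$ it is strictly improved by Theorem~\ref{thm:U}.

\begin{remark}[The form of \eqref{old}]\label{rem:old}
In the arXiv version of \cite{AHKS}, the variance equation of the linear model, and hence $\beta$, contains $2\bar p$ in place of $\bar p$. The kernel $P\equiv\bar p$ shows that \eqref{beta} is the correct expression. The lower bound also needs a positive part before it is squared, since the variance can vanish after $t_b$. We have stated \eqref{old} with these corrections. As $M<e^{at}$ for $t>0$, the upper bound \eqref{main} is below both versions.
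\end{remark}

\begin{remark}[Second order and non-symmetric dynamics]\label{rem:ext}
The bounds use only the values of the kernel along the solution. They therefore apply to the velocities of second order models whose kernel depends on positions. If a scalar kernel with values in $[-a,b]$ is not symmetric, Jensen's inequality still gives $\|\dot x+cx+qx^0\|\le\sqrt2\,r\|x\|$. The proof of \eqref{Ubound} needs only an inequality of this form. So \eqref{Ubound} holds with $[-a,b]$ replaced by $[c-\sqrt2r,c+\sqrt2r]$. We do not claim optimality in that case.
\end{remark}

\section{Moment-driven predictive control (MdPC)}\label{sec:mdpc}
In MdPC the state is measured at times $0=t_0<t_1<\cdots$, and the linear model is restarted from each measurement. In \cite{AHKS} an update is triggered by the gap between the squares of the two bounds in \eqref{old}. For small $t$ this gap is $(2(a+b)+4\kappa(0))t+O(t^2)$. For the optimal bounds it is $2(a+b)t+O(t^2)$, whose leading term does not contain the gain.

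Since the new upper bounds can be smaller than one, they also allow the updates to be chosen so as to guarantee convergence. We take $T=\infty$, so that $\kappa=\lambda-\bar p$ is constant and the same control law acts after every update. Let $W=M$ under the assumptions of Theorem~\ref{thm:main}, and $W=U$ otherwise.

\paragraph{MdPC with certified contraction.}
\begin{enumerate}
\item[0.] Compute $W$ offline and choose a period $T_c$ with $W(T_c)<1$. Set $k=0$.
\item[1.] At $t_k=kT_c$, measure the states $v_i(t_k)$ and their mean.
\item[2.] Apply \eqref{control} on $[t_k,t_{k+1}]$, with these data and with time counted from $t_k$.
\item[3.] Increase $k$ by one and return to step 1.
\end{enumerate}

\begin{prop}\label{prop:conv}
Let $T=\infty$ and let \eqref{Am} hold. For any update times and $t\in[t_k,t_{k+1}]$,
\begin{equation}\label{prod}
m_1[g](t)=e^{-t/\sqrt\nu}m^0,\qquad\sigma[g](t)\le\sigma[g^0]\,W(t-t_k)\prod_{j<k}W(t_{j+1}-t_j).
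\end{equation}
If $\kappa>a$, then $W(T_c)<1$ for all small $T_c>0$. Whenever $W(T_c)<1$, the periodic scheme drives mean and variance to zero exponentially, from every initial datum, at a rate independent of $N$ and of the kernel.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:moments} and Theorem~\ref{thm:U} or \ref{thm:main} on each interval. Near $t=0$ we have $W=\ell_+$, and $\dot\ell_+(0)=a-\kappa$.
\end{proof}

For $\bar p\ge(b-a)/2$ this criterion is exact.

\begin{prop}\label{prop:period}
Let $T=\infty$ and $\bar p\ge(b-a)/2$. The scheme with period $T_c$ drives the variance to zero for all data and all kernels with \eqref{A} and $P(0,0)=\bar p$ if and only if
\begin{equation}\label{period}
\kappa e^{-\lambda T_c}+(\bar p+a)e^{aT_c}<\lambda+a.
\end{equation}
This holds for every $T_c>0$ if $a\le0$, and for none if $a\ge\kappa$. If $0<a<\kappa$, it holds on a bounded interval $(0,T_{\max})$. In that case put
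\[
T_{\rm opt}=\frac1{\lambda+a}\log\frac{\lambda\kappa}{a(\bar p+a)},\qquad\theta=\frac{\bar p+a}\lambda\,e^{aT_{\rm opt}}<1.
\]
To guarantee that $\rho$ reaches a level $\varepsilon\in(0,1)$, MdPC then needs exactly $\lceil\log\varepsilon/\log\theta\rceil$ measurements, counting the initial one. No choice of update times, adaptive or not, needs fewer.
\end{prop}
\begin{proof}
Here $W=\ell_+$, and the left-hand side of \eqref{period} equals $(\lambda+a)\ell_+(T_c)$. This function is strictly convex, and $\ell_+(0)=1$, $\dot\ell_+(0)=a-\kappa$. It is decreasing if $a\le0$ and unbounded if $a>0$. This gives the three cases. For $0<a<\kappa$, the minimum of $\ell_+$ is $\theta$ and is attained at $T_{\rm opt}$. Sufficiency of \eqref{period} and of the stated number of measurements follows from \eqref{prod}.

For necessity, take two agents and the kernel $P=-a+(\bar p+a)(1-|v-v_*|)_+$. As long as their distance exceeds $1$, \eqref{prod} is an equality. If $\ell_+(T_c)\ge1$, its right-hand side stays above $\sigma[g^0]\min_{[0,T_c]}\ell_+>0$. With at most $n$ measurements, it stays above $\sigma[g^0]\theta^n$, whatever the update times. In both cases, agents that start far enough apart never come within distance $1$, so the equality persists.
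\end{proof}

\section{Examples}\label{sec:examples}
The following numbers are evaluations of the closed formulas. No simulation is involved.

\subsection{Opinion formation}
The Hegselmann--Krause experiment of \cite{AHKS} has $a=0$, $b=\bar p=10$, $\nu=10^{-2}$, $T=1$ and $\sigma^2[g^0]=3/16$. Theorem~\ref{thm:main} applies, and $1-B(1)\approx\bar p/\lambda=1/\sqrt2$. Without any update we get $\rho(1)^2\le M(1)^2\approx0.50$, whereas \eqref{old} gives about $1.67$. Our bound on the final variance is about $0.094$. The value simulated in \cite{AHKS} is $0.0504$.

\subsection{Cucker--Smale dynamics}
Here $a=0$, $b=\bar p=1$, $\nu=0.1$ and $T=3$. By Remark~\ref{rem:ext}, the velocity variance satisfies $\rho(3)^2\le M(3)^2\approx0.091$, whereas \eqref{old} gives about $2.88$. With stationary gains, every update period leads to alignment at the target.

\subsection{Attraction--repulsion dynamics}
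The kernel $P=9-(0.1+|v-v_*|^2)^{-1}$ has $a=1$, $b=9$ and $P(0,0)=-1<c=4$. For $\bar p=-1$ and small $\nu$, Theorem~\ref{thm:main} gives $M(t)\sim10\sqrt\nu\,e^t$. By \eqref{asym}, the asymptotically best design value is the midpoint $\bar p=4$, which halves this constant. With $\bar p=4$, $\nu=10^{-2}$ and $T=\infty$, every period below $T_{\max}\approx0.856$ is stabilizing. The period $T_{\rm opt}\approx0.228$ multiplies the standard deviation by at most $\theta\approx0.583$ per measurement.

\paragraph{Concluding remarks.}
The smallest variance under the open-loop Riccati control is now known for all parameters. The largest one is known for matrix kernels in dimension $d\ge2$. For scalar kernels it is known if $\bar p\ge(b-a)/2$, if \eqref{C} holds, or if $t\le t_*$. In the remaining scalar cases we have only located the worst standard deviation between $M$ and $U\le3M$. Proposition~\ref{prop:swap} shows that an exact answer there has to account for kernels that rearrange the agents.

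\end{document}
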